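# The Gain Memory Needed for State Observation over Lossy Round-Robin Networks: A Sharp Law for Real, Locally Sensed Unstable Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how long a record of past packet dropouts the gains of a sampled-data observer must use. The sensors of a detectable linear plant are served in round-robin order, successive dropouts are bounded, and a round lasts at most $H$. Suppose that the unstable eigenvalues are real and that the unstable subspace splits into parts seen by one sensor each; the splitting is automatic for a single output. Let $G$ be the largest value, over these parts, of $\sum\tanh(\lambda H/2)$, where $\lambda$ ranges over the eigenvalues of the part. We prove that the least memory is $(1+o(1))G$ rounds as $G\to\infty$, uniformly in the plant, its order, and the network parameters. The lower bound covers linear observers of any order, and a switched Luenberger observer attains it asymptotically. For complex unstable eigenvalues with $H|\lambda|<1/4$, we determine the memory up to absolute constants under the same splitting assumption.

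## 1. Introduction

In a networked control system, packet dropouts make the measurement times irregular. A Kalman filter copes with this by computing its gain on line from the whole dropout history. A common alternative is to compute finitely many gains off line and select among them according to the recent history (Smith and Seiler, 2003). The table of gains can grow exponentially with the length of this history, so one needs to know how long it must be.

Most existing designs use a short history and give sufficient conditions. Ferrante et al. (2016) designed constant gains for sporadic measurements. Tadenuma, Ogura, and Sugimoto (2018) considered round-robin scheduling with bounded dropouts and let the gain depend on the active sensor and the running dropout count. They derived linear matrix inequalities (LMIs) and left open the conservativeness of their formulation. Sferlazza et al. (2021) gave round-robin conditions that are exact without jitter and sufficient with it. For general switched systems, Lee and Dullerud (2006) obtained LMIs that become exact for sufficiently long, but unspecified, mode histories. Jungers et al. (2018) proved that observability under constrained dropouts is decidable. Counting zeros of the output, as in Wang et al. (2011), shows that $n$ samples determine the state of an observable single-output plant of order $n$ with real eigenvalues. None of these results determines the memory that a given plant requires.

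In this paper, we determine this memory asymptotically, including the leading constant, when the unstable modes are real and locally sensed. A mode $\lambda$ costs $\tanh(\lambda H/2)$ rounds of memory, where $H$ is the longest duration of a round. A fast mode thus costs one round, while slow modes cost only $H/2$ times the sum of their growth rates, however many there are. The lower bound concerns the observers themselves, so neither a better Lyapunov function nor a dynamic extension can overcome it. In this respect it resembles the data-rate theorem (Nair and Evans, 2004), although no signal is quantized here.

The same threshold is known in analysis: it is where the Taylor coefficients of a power of a Blaschke factor cease to be exponentially small (Szehr and Zarouf, 2020). Our proofs also use model spaces (Nikolski, 2002) and a variant of the classical comparison theorems for Chebyshev systems (Borwein and Erdélyi, 1995, Ch. 3).

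Section 2 formulates the problem. Section 3 states and proves the results, and Section 4 evaluates them on examples.

### Notations

We write $|\cdot|$ for the Euclidean norm and $f(t^-)$ for a left-hand limit. Eigenvalues and zeros are counted with multiplicity. An eigenvalue is *unstable* if its real part is nonnegative. The norm $\|\cdot\|_2$ of a function on the unit circle is the $\ell^2$ norm of its Fourier coefficients, and $\mathsf H^2$ is the Hardy space of the disc. Expectation is denoted by $\mathbb E$.

We use Finsler's lemma in the following form.

**Lemma 1.** If a quadratic form $q$ is negative definite on the kernel of a matrix $\mathcal H$, then $q(\xi)-\nu|\mathcal H\xi|^2$ is negative definite for all sufficiently large $\nu$.

## 2. Problem Formulation

We adopt the network model of Tadenuma et al. (2018). The plant is
$$\dot x=Ax+Bu,\qquad y=Cx,$$
and $c_1,\dots,c_p$ are the rows of $C$. One transmission is attempted every $T$ time units. The active sensor sends fresh samples until one is received, and the turn then passes to the next sensor. The reception times therefore satisfy
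$$t_0=0,\qquad t_{k+1}-t_k=(1+d_k)T,$$
where $d_k$ counts successive dropouts. At time $t_k$ the observer receives $c_{i_k}x(t_k)$, where $i_k=1+(k\bmod p)$. We set $d_k=0$ for $k<0$.

**Assumption 2.** The pair $(A,C)$ is detectable. The counts $d_k$, $k\ge0$, take arbitrary values in $\{0,\dots,\bar d\}$, where $\bar d\ge1$.

A *round* consists of $p$ consecutive reception intervals. Its duration can be any multiple of $T$ between $pT$ and
$$H=p(\bar d+1)T.$$

A *switched observer with memory $m$* has the form
$$\dot{\hat x}=A\hat x+Bu+L_{i_k}^{\sigma}(d_{k-pm},\dots,d_{k-1})\,c_{i_k}\bigl(x(t_k)-\hat x(t_k)\bigr)\tag{1}$$
for $t_k+\sigma T\le t<t_k+(\sigma+1)T$ and $0\le\sigma\le d_k$. Its gains use the last $m$ rounds. The observer of Tadenuma et al. (2018) is the case $m=0$.

For lower bounds we allow a much larger class. A *linear observer with memory $m$* is any estimator that, when started from rest with $u=0$, satisfies
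$$\hat x(t_k^-)=\sum_{j<k}W_{k,j}(d_{j-pm},\dots,d_{k-1})\,c_{i_j}x(t_j)\tag{2}$$
for some vector-valued functions $W_{k,j}$. The weight of a sample may depend on all later dropouts, but on only $m$ rounds of earlier ones.

This class contains (1). It also contains every linear filter, of any order and with any jumps, holds, or sample buffers, whose coefficients are scheduled on the same information as (1). It does not in general contain the Kalman filter, whose gain depends on the entire history.

An observer is *successful* if, for all initial states, $x(t)-\hat x(t)\to0$ uniformly over the dropout patterns.

**Problem 3.** Find the least memory $m^*$ of a successful switched observer and the least memory $m_{\rm lin}$ of a successful linear observer.

These numbers are infinite if no such observer exists. Clearly $m_{\rm lin}\le m^*$.

## 3. Observer Design and Its Limits

### 3.1 Main Result

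For a linear map $F$, define
$$g(F)=\sum_{\operatorname{Re}\lambda>0}\tanh\frac{H\operatorname{Re}\lambda}{2},$$
where $\lambda$ ranges over the eigenvalues of $F$. Let $\mathcal U$ be the unstable subspace of $A$, and let $\mathcal N_i$ be the unobservable subspace of $(A,c_i)$. Set
$$\mathcal U_0=\mathcal U,\qquad \mathcal U_i=\mathcal U_{i-1}\cap\mathcal N_i,\qquad \mathcal P_i=\mathcal U\cap\bigcap_{l\ne i}\mathcal N_l .$$
Thus $\mathcal P_i$ consists of the unstable states that only sensor $i$ sees. Let $A_i$ be the map induced by $A$ on $\mathcal U_{i-1}/\mathcal U_i$, and put
$$\underline G=\max_i g(A|_{\mathcal P_i}),\qquad \overline G=\max_i g(A_i).$$

Detectability gives $\mathcal U_p=\{0\}$. Hence $\mathcal P_i$ embeds in $\mathcal U_{i-1}/\mathcal U_i$, and $\underline G\le\overline G$. We call the plant *locally sensed* if $\mathcal U=\mathcal P_1+\dots+\mathcal P_p$. The embeddings are then onto by a dimension count, so $\underline G=\overline G=:G$. Every single-output plant is locally sensed, as is any collection of single-output plants sharing the network.

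**Theorem 4.** Let Assumption 2 hold, and let the unstable eigenvalues of $A$ be real. For every $\eta\in(0,1]$,
$$(1-\eta)\underline G-C_\eta\ \le\ m_{\rm lin}\ \le\ m^*\ \le\ (1+\eta)\overline G+\frac{73}{\eta}\log\frac{16}{\eta},$$
where $C_\eta$ depends only on $\eta$. In particular, for locally sensed plants with real unstable eigenvalues,
$$m_{\rm lin}=(1+o(1))G\quad\text{and}\quad m^*=(1+o(1))G\qquad(G\to\infty),$$
uniformly in the plant, its order, $p$, $T$, and $\bar d$.

For complex eigenvalues we have the following coarser bounds.

**Theorem 5.** Under Assumption 2, $m_{\rm lin}>(\underline G-10)/7$. If, in addition, every unstable eigenvalue satisfies $H|\lambda|<1/4$, then $m^*\le85\,\overline G$.

**Remark 6.** Some hypothesis on the sensors is necessary. Suppose that $p\ge2$, $c_1=\dots=c_p$, and the unstable eigenvalues are real. The network then acts as one sensor with longest gap $H/p$. By Theorem 4 for one sensor, the least memory is asymptotic to $p^{-1}\sum_{\lambda>0}\tanh(\lambda H/2p)$ rounds as this quantity grows. It is at most $\overline G/p$, while $\underline G=0$.

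### 3.2 Proof

We call $(A,c)$ a *basic pair* if it is observable, has one output, and its eigenvalues $\lambda_1,\dots,\lambda_n$ have positive real parts. In statements about a basic pair, $A$ and $n$ refer to that pair. For a time unit $\delta>0$, let
$$E_\delta=\{\,s\mapsto ce^{-A\delta s}x:\ x\in\mathbb R^n\}$$
be the space of outputs read backward in time. It is the translation-invariant, $n$-dimensional space of real exponential polynomials with exponents $-\lambda_l\delta$. A *relation* is a finitely supported real family $(b_s)_{s\in\mathbb R}$ such that $\sum_s b_sY(s)=0$ for all $Y\in E_\delta$.

We start with a lemma that reduces irregular samples to equally spaced ones. It is used in both halves of the proof.

**Lemma 7.** Consider a basic pair with real eigenvalues. Let $b$ be a relation, and let $z<z'<q$ with $b_{z'}=0$. Then some relation $b'$ supported in $(\operatorname{supp}b\setminus\{z\})\cup\{z'\}$ satisfies $b'_q=b_q$ and $|b'_s|\le|b_s|$ for all $s>q$.

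*Proof.* By Rolle's theorem, a nonzero element of $E_\delta$ has at most $n-1$ real zeros. The collocation determinant at $n$ increasing points is therefore nonzero and has constant sign. By Cramer's rule, each set $X$ of $n+1$ points supports a nonzero relation, unique up to scaling, whose coefficients have the signs of
$$\pm\prod_{a\in X\setminus\{s\}}(s-a).\tag{3}$$
These *circuits* are the relations of minimal support.

Every vector in a subspace of a real coordinate space is a sum of vectors of minimal support whose nonzero entries have the same signs as its own (Rockafellar, 1969). It therefore suffices to treat a circuit $b$. If $b_z=0$, take $b'=b$. Otherwise, if $b_q=0$, take $b'=0$.

In the remaining case, the support is $S\cup\{z,q\}$ with $|S|=n-1$. Let $b'$ be the circuit on $S\cup\{z',q\}$ with $b'_q=b_q$. Put $\varpi(s)=\prod_{a\in S\setminus\{s\}}(s-a)$, and assume without loss of generality that $b_q$ has the sign of $\varpi(q)$.

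By (3), $b_z$ has the sign of $-\varpi(z)$. The relation $b-b'$ is a circuit on $S\cup\{z,z'\}$ with coefficient $b_z$ at $z$, so it obeys (3) with the plus sign. For $s\in S$ with $s>q$, both $b'_s$ and $b_s-b'_s$ thus have the sign of $\varpi(s)$. Hence $|b'_s|\le|b_s|$. ∎

#### Construction of the gains

We call a pair $(A,c)$ *$m$-contractive* if there is a positive definite quadratic form $V$ with the following property. For every increasing sequence $(\tau_j)$ with gaps at most $H$ and every nonzero solution of $\dot x=Ax$,
$$cx(\tau_0)=\dots=cx(\tau_m)=0\tag{4}$$
implies $V(x(\tau_1))<V(x(\tau_0))$.

**Proposition 8.** Suppose that every induced pair $(A_i,c_i)$ is $m$-contractive and that $\Gamma=\int_0^Te^{At}dt$ is invertible on $\mathcal U$. Then $m^*\le m$, and the error can be made to decay exponentially.

*Proof.* Fix a nontrivial pair $(A_i,c_i)$, and let $\tau_j=t_{i-1+pj}$ be its sample times, extended to $j<0$ by our convention on $d_k$. Define
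$$Q_j(\xi)=V\bigl(e^{A_i(\tau_{j-m}-\tau_j)}\xi\bigr)+\nu\sum_{l=1}^m(m+1-l)\bigl|c_ie^{A_i(\tau_{j-l}-\tau_j)}\xi\bigr|^2.$$
This positive definite form depends only on the last $m$ rounds. Along a solution of $\dot x=A_ix$ with $c_ix(\tau_j)=0$,
$$Q_{j+1}(x(\tau_{j+1}))-Q_j(x(\tau_j))=V(x(\tau_{j-m+1}))-V(x(\tau_{j-m}))-\nu\sum_{l=0}^m|c_ix(\tau_{j-l})|^2 .$$
Only finitely many gap patterns occur. By Lemma 1, we can choose $\nu$ and $\mu<1$ such that $Q_{j+1}(x(\tau_{j+1}))\le\mu Q_j(x(\tau_j))$ for all such solutions.

Identify $Q_j$ with its matrix and put $K_j=Q_j^{-1}c_i^\top/(c_iQ_j^{-1}c_i^\top)$. Then $I-K_jc_i$ is the $Q_j$-orthogonal projection onto $\ker c_i$. Consequently, the recursion
$$\xi_{j+1}=e^{A_i(\tau_{j+1}-\tau_j)}(I-K_jc_i)\xi_j\tag{5}$$
satisfies $Q_{j+1}(\xi_{j+1})\le\mu Q_j(\xi_j)$.

Lift $K_j$ to a vector $K\in\mathcal U_{i-1}$, and take $K=0$ if the pair is trivial. In (1), set $L_i^0=(\Gamma|_{\mathcal U})^{-1}e^{AT}K$ and $L_i^\sigma=0$ for $\sigma\ge1$. The error $\varepsilon=x-\hat x$ obeys
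$$\varepsilon(t_{k+1})=e^{A(t_{k+1}-t_k)}(I-Kc_{i_k})\varepsilon(t_k).$$
The map $I-Kc_i$ preserves every $\mathcal U_l$. It induces the identity on $\mathcal U_{l-1}/\mathcal U_l$ for $l\ne i$, and also on the quotient of the state space by $\mathcal U$.

The error dynamics are therefore block triangular, with finitely many matrices. The diagonal blocks are the systems (5) and the stable part of the plant. Each is uniformly exponentially stable, and hence so is the cascade. Between receptions, the error grows by at most a fixed factor. ∎

For a basic pair, define $\|x\|_0^2=\int_0^\infty|ce^{-As}x|^2ds$. Along solutions, with $y=cx$,
$$\tfrac{d}{dt}\|x(t)\|_0^2=y(t)^2.\tag{6}$$

**Lemma 9.** Consider a basic pair. Let the matrices $F_j$ commute with $A$ and satisfy $\|F_j\|_0\le1$. Let $\beta_j\ge0$ satisfy $\sum_j\beta_j\le1/2$. If (4) always implies
$$|y(t)|\le\sum_j\beta_j|cF_jx(t)|\qquad(\tau_0<t<\tau_1),$$
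then the pair is $m$-contractive.

*Proof.* The form $V(x)=\|x\|_0^2-\sum_j\beta_j\|F_jx\|_0^2$ is positive definite. The Cauchy–Schwarz inequality gives $2y^2\le\sum_j\beta_j|cF_jx|^2$ on $(\tau_0,\tau_1)$. By (6), $\dot V\le-y^2$ there. By observability, $y$ does not vanish identically on this interval. ∎

The next lemma gives the sharp constant in the upper bound.

**Lemma 10.** Let $0<\eta\le1$. A basic pair with real eigenvalues is $m$-contractive if
$$m-1\ge(1+\eta)g(A)+\frac{72}{\eta}\log\frac{16}{\eta}.$$

*Proof.* We first show that every $Y\in E_H$ with $Y(-1)=\dots=Y(-m)=0$ satisfies
$$|Y(0)|\le\tfrac12\sup_{j=0,1,\dots}|Y(j)|.\tag{7}$$

Normalize the supremum to $1$. The function $R(\zeta)=\sum_{j\ge0}Y(j)\zeta^j$ is rational, with poles among the $e^{\lambda_lH}$. Near infinity it equals $-\sum_{j\ge1}Y(-j)\zeta^{-j}=O(\zeta^{-m-1})$. Put $\kappa=\eta/4$, $\gamma_l=\tanh(\lambda_lH/2)$, and
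$$f(w)=\frac{2\kappa}{(v+1)^2}\,R\Bigl(\frac{v-1}{v+1}\Bigr),\qquad v=w+\kappa.$$
For $\zeta=(v-1)/(v+1)$ in the disc,
$$|R(\zeta)|\le\frac{2}{1-|\zeta|^2}=\frac{|v+1|^2}{2\operatorname{Re}v}.$$
Hence $|f|\le1$ on $\operatorname{Re}w\ge0$. The poles of $f$ are among the points $-\kappa-1/\gamma_l$, and $f$ has a zero of order at least $m-1$ at $-1-\kappa$.

For $\operatorname{Re}w=-a<0$ and $q>0$, write
$$\ell(q)=\log\Bigl|\frac{w-q}{w+q}\Bigr|=\operatorname{artanh}\frac{2qa}{q^2+|w|^2}.$$
The maximum principle in the left half-plane gives
$$\log|f(w)|\le\sum_l\ell(\kappa+1/\gamma_l)-(m-1)\ell(1+\kappa).$$
If $|w|^2\le\kappa$, then
$$\ell(\kappa+1/\gamma_l)\le2\operatorname{artanh}(a\gamma_l)\le\frac{2a\gamma_l}{1-\kappa},\qquad \ell(1+\kappa)\ge\frac{2a}{1+2\kappa}.$$
On this half-disc we thus have $\log|f|\le-2a\Delta$, where
$$\Delta=\frac{m-1}{1+2\kappa}-\frac{g(A)}{1-\kappa}\ \ge\ \frac{12}{\kappa}\log\frac4\kappa .$$
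The last inequality uses $\kappa\le1/4$.

We now carry this smallness into the right half-plane. Let $\Omega$ be the union of that open half-plane and the disc $|w|^2<\kappa$, with the slits $\{\mathrm i\omega:|\omega|\ge\sqrt\kappa/2\}$ removed. With the principal square root,
$$\psi(w)=\operatorname{Re}\bigl(\sqrt{w^2+\kappa/4}-w\bigr)$$
is bounded and harmonic in $\Omega$, and it vanishes on the slits. On the left semicircle,
$$2\bigl(\operatorname{Re}\sqrt{w^2+\kappa/4}\bigr)^2=\sqrt{9\kappa^2/16+\kappa a^2}+2a^2-3\kappa/4\le8a^2/3,$$
so $\psi\le3a$ there.

The subharmonic function $\log|f|+\frac23\Delta\psi$ is bounded above and nonpositive on $\partial\Omega$. It is therefore nonpositive in $\Omega$. At $w=1-\kappa$ we have $f=\kappa Y(0)/2$ and $\psi\ge\kappa/8$. This gives $|Y(0)|\le(2/\kappa)e^{-\Delta\kappa/12}\le1/2$, which proves (7).

The index $j=0$ can now be dropped from the supremum in (7). By exponential decay, the remaining supremum is attained in a finite range independent of $Y$. The Hahn–Banach theorem then gives a relation on the integers $s\ge-m$ with $b_0=1$ and $\sum_{j>0}|b_j|\le1/2$.

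Assume (4), and let $\tau_0<t<\tau_1$. The points $z_j=(t-\tau_j)/H$ decrease with $j$ and satisfy $-j<z_j<0$. Apply Lemma 7 with $q=0$ to move $-j$ to $z_j$, successively for $j=1,\dots,m$. Evaluating the resulting relation on $Y(s)=y(t-sH)$ gives
$$|y(t)|\le\sum_{j>0}|b_j|\,|y(t-jH)|.$$
These coefficients do not depend on the sample times. Lemma 9 applies with $F_j=e^{-jHA}$. ∎

**Lemma 11.** A basic pair with $H|\lambda_l|\le1/4$ for all $l$ is $m$-contractive if $m+1\ge42H\operatorname{tr}A$.

*Proof.* Scale time so that $H=1$, and put $h=\operatorname{tr}A$. Choose a complex basis, orthonormal for $\|\cdot\|_0$, in which $A$ is upper triangular. By (6), $A+A^*=c^*c$. With $\alpha_l=2\operatorname{Re}\lambda_l$, the moduli of the entries of $A$ are thus bounded by the entries of $I/4+S$. Here $S_{ll'}=\sqrt{\alpha_l\alpha_{l'}}$ for $l<l'$, and the other entries of $S$ vanish.

Partition $[0,2h]$ into consecutive intervals of lengths $\alpha_l$, and consider the Volterra operator $\mathcal Vf(t)=\int_t^{2h}f$. The matrix elements of $\mathcal V^j$ between the normalized indicators of these intervals are integrals over increasing chains of $j+1$ points. Keeping only chains whose points lie in distinct intervals gives $S^j$. Hence
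$$\|S^j\|\le\|\mathcal V^j\|\le(2h)^j/j!\le4^{-j}e^{8h}.$$
It follows that $\|A\|_0\le1/4+2h$ and, by the binomial theorem, $\|A^k\|_0\le2^{-k}e^{8h}$.

Assume (4), and let $\tau_0<t<\tau_1$. The interpolation remainder formula gives $|y(t)|\le|y^{(m+1)}(\xi)|/(m+1)$ for some $\xi$ with $|\xi-t|\le m+1$. Expanding at $t$ yields
$$|y(t)|\le\frac1{m+1}\sum_{j\ge0}\frac{(m+1)^j}{j!}\,|cA^{m+1+j}x(t)|.$$
Apply Lemma 9 with $F_j=A^{m+1+j}/\|A^{m+1+j}\|_0$. For $m\ge1$, the weights sum to at most
$$\frac{(\sqrt e/2)^{m+1}e^{8h}}{m+1}\le\frac12,$$
because $\log(2/\sqrt e)>8/42$. For $m=0$ we have $\|A\|_0\le1/3$, and the weights sum to at most $e^{1/3}/3<1/2$. ∎

#### Necessity of the memory

Suppose that $\underline G>0$, and fix a sensor $i$ attaining it. Restrict the plant to the part of $\mathcal P_i$ whose eigenvalues have positive real parts. The other sensors then read zero, and sensor $i$ defines a basic pair.

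Let $\delta$ be a multiple of $T$, and let $N\ge2$ be an integer such that
$$pT\le(N-1)\delta<N\delta\le H.\tag{8}$$
Both $(N-1)\delta$ and $N\delta$ are possible durations of a round. Fix a $p$-tuple of dropout counts realizing each.

If a nonzero $Y\in E_\delta$ vanishes at all positive integers, it vanishes at all integers, because $e^{-A\delta}$ is invertible. Rounds of duration $N\delta$ then hide a growing solution, and $m_{\rm lin}=\infty$. We exclude this case from now on.

Given an integer $P\ge1$, put $J=PN$ and $\Lambda=N-1/P\ge1$. A *window* is a set of integers $z_0>\dots>z_{m-1}$ with $-jN\le z_j\le-j\Lambda$. It is empty if $m=0$. Sums over $s$ below run over integers.

**Proposition 12.** Suppose that, for every window $Z$ and every $f\in\mathbb R^J$, some $D\in E_\delta$ satisfies
$$D|_Z=0,\qquad D(s)=f_s\quad(1\le s\le J),\qquad \sum_{s>J}D(s)^2\le\tfrac14|f|^2.\tag{9}$$
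Then $m_{\rm lin}>m$.

*Proof.* We construct a random dropout pattern and a random trajectory together, going backward in time in blocks of $P$ rounds.

Fix a nonzero $Y_0\in E_\delta$, and put $s_j=jN$ for $j\le0$. Let $\omega_0,\omega_1,\dots$ be independent uniform signs. Suppose that $Y_r$ and the positions $s_j$, $j\le rP$, have been defined. Write $S_r=s_{rP}$ and $\tilde Y=Y_r(S_r+\cdot)$. Choose $D_r$ as in (9) for the window $\{s_{rP-j}-S_r:0\le j<m\}$ and the data
$$f_{lN}=\tilde Y(lN),\qquad f_{lN-1}=-\tilde Y(lN-1)\qquad(1\le l\le P),$$
with all other entries zero. Define
$$s_{rP+l}=S_r+lN-\frac{1-\omega_r}2\quad(1\le l\le P),\qquad Y_{r+1}=Y_r-\omega_rD_r(\cdot-S_r).$$
Only the first gap of a block can be short, so the sets used above are indeed windows. For either sign, $Y_{r+1}$ vanishes at the $P$ new positions. Also, $\mathbb EY_r=Y_0$ for all $r$.

Put
$$\Psi_r=\tfrac14Y_r(S_r+1)^2+\sum_{s\ge2}Y_r(S_r+s)^2.$$
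Averaging over $\omega_r$ and using (9) and $J\ge2$, we obtain
$$\mathbb E[\Psi_{r+1}\mid\omega_0,\dots,\omega_{r-1}]\le\tfrac12\tilde Y(J)^2+\sum_{s>J}\bigl(\tilde Y(s)^2+D_r(s)^2\bigr)\le\Psi_r.\tag{10}$$

Stop after $R$ blocks, and put $k=i-1+pRP$. Let the first $i-1$ dropout counts be zero. Use the two fixed tuples to place the receptions from sensor $i$ at the times $t_k-\delta s_j$, $0\le j\le RP$. Take the trajectory determined by $c_ix(t_k-\delta s)=Y_R(s)$.

The vector $\mathbb Ex(t_k)$ is nonzero and independent of $R$. Moreover, $\Psi_R$ is a fixed positive definite form in $x((i-1)T)$. By (10), $\mathbb E|x(0)|^2$ is therefore bounded independently of $R$.

For a linear observer with memory $m$,
$$\hat x(t_k^-)=\sum_{j=1}^{RP}W_jY_R(s_j),$$
where $W_j$ depends only on positions with index at most $j+m$. By construction,
$$Y_R(s_j)=-\sum_{r:\ j\le rP,\ r<R}\omega_rD_r(s_j-S_r).$$
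If $j>rP-m$, then $s_j-S_r$ lies in the window and the term vanishes. Otherwise, $W_jD_r(s_j-S_r)$ depends only on $\omega_0,\dots,\omega_{r-1}$, so its product with $\omega_r$ has mean zero. Hence $\mathbb E\hat x(t_k^-)=0$.

By linearity, a successful observer started from rest satisfies $|x(t_k)-\hat x(t_k^-)|\le o(1)|x(0)|$, uniformly over the patterns. Taking expectations and letting $R\to\infty$ gives a contradiction. ∎

To verify (9), we use finite Blaschke products. Let $a_1,\dots,a_n$ be a list of nonzero points of the unit disc, closed under conjugation. Put
$$\Theta(\zeta)=\prod_l\frac{a_l-\zeta}{1-\bar a_l\zeta}=\sum_{j\ge0}\Theta_j\zeta^j,\qquad \gamma_l=\frac{1-|a_l|}{1+|a_l|},\qquad \mu_M=\sum_{j<M}|\Theta_j|.$$
Maximizing each factor on the circle $|\zeta|=e^{-\xi}$ gives, with $\vartheta=\tanh(\xi/2)$,
$$|\Theta_j|\le e^{j\xi}\prod_l\frac{1-\gamma_l\vartheta}{1+\gamma_l\vartheta}\le\exp\Bigl(j\xi-2\vartheta\sum_l\gamma_l\Bigr).\tag{11}$$
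The model space $\mathcal K=\mathsf H^2\ominus\Theta\mathsf H^2$ consists of the fractions with denominator $\prod_l(1-\bar a_l\zeta)$ and numerator of degree less than $n$.

**Lemma 13.** Suppose that $\mu_M^2\le1/5$. For every real polynomial $f$ of degree less than $M$, some real $\tilde f\in\mathcal K$ satisfies $\tilde f-f=O(\zeta^M)$ at the origin and $\|\tilde f-f\|_2\le\frac12\|f\|_2$.

*Proof.* Let $\Pi$ be the orthogonal projection onto the polynomials of degree less than $M$, and let $\mathsf T$ be multiplication by $\Theta$. The projection onto $\mathcal K$ is $\Pi_{\mathcal K}=I-\mathsf T\mathsf T^*$, and $\|\Pi\mathsf T\|\le\mu_M$. Hence $Q=\Pi\Pi_{\mathcal K}\Pi\succeq\frac45I$ on the range of $\Pi$. Take $\tilde f=\Pi_{\mathcal K}Q^{-1}f$. Then $\Pi\tilde f=f$ and $\|\tilde f\|_2^2=\langle Q^{-1}f,f\rangle\le\frac54\|f\|_2^2$. ∎

Lemma 13 suffices for Theorem 5. However, it prescribes values at all the integers in the span of a window, which loses a constant factor. The next lemma avoids this loss.

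**Lemma 14.** Fix $N$, $P$, and $\eta\in(0,1/4]$, and put $\theta=1/(2P)$. There is a number $G_0=G_0(N,P,\eta)$ with the following property. Suppose that the basic pair has real eigenvalues and
$$G':=\sum_l\tanh(\lambda_l\Lambda\delta/2)\ge G_0,\qquad m\le(1-2\eta)G'.$$
Then every relation supported in $\{\theta-j\Lambda:0\le j<m\}\cup\{1,2,\dots\}$ satisfies
$$b_q^2\le\frac1{5J}\sum_{s>q}b_s^2\qquad(q=1,\dots,J).\tag{12}$$

*Proof.* All constants in this proof depend only on $N$, $P$, and $\eta$. Suppose that (12) fails, and normalize $\sum_{s\ge1}b_s^2=1$. Then $\sum_{s=1}^Jb_s^2\ge1/(6J)$.

*Step 1: a compact family.* For integers $s\ge1$, the numbers
$$\sigma_s=\frac{s-\theta}{\Lambda}=\frac{2Ps-1}{2(J-1)}$$
are positive and are not integers. Put $r=\sqrt\eta$ and
$$\beta(\xi)=\sum_{s\ge1}b_s\sin(\pi\sigma_s)e^{-\sigma_s\xi}.$$
Hilbert's inequality gives $\int_0^\infty\beta^2d\xi\le\pi\Lambda$.

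The real sequences with $\sum_{s\ge1}b_s^2\le1$ and $\sum_{s=1}^Jb_s^2\ge1/(6J)$ form a weakly compact set. The associated series $\sum_{s\ge1}b_s\sin(\pi\sigma_s)\zeta^s$ therefore form a compact family of holomorphic functions in the disc, and this family does not contain zero. By Hurwitz's theorem, the number of zeros of $\beta$ in $[r/2,\infty)$ is at most a constant $k_0$.

Choose a real polynomial $\phi$ of degree at most $k_0$, with $\max_{|\zeta|=1}|\phi|=1$, such that $\phi(-e^\xi)$ has exactly these zeros in $[r/2,\infty)$. Then $\phi(-e^\xi)\beta(\xi)$ does not change sign there. Since the normalized polynomials also form a compact set,
$$\int_r^{2r}|\phi(-e^\xi)\beta(\xi)|\,d\xi\ge c_0>0.\tag{13}$$

*Step 2: a test function.* Take $a_l=e^{-\lambda_l\Lambda\delta}$, so that $\sum_l\gamma_l=G'$. Put $M=\lfloor(1-\eta)G'\rfloor$ and $\rho(\xi)=e^{-M\xi}\Theta(-e^\xi)$. For $\xi\ge0$,
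$$G'\Bigl(\xi-\frac{\xi^3}{12}\Bigr)\le\log\Theta(-e^\xi)=2\sum_l\operatorname{artanh}\bigl(\gamma_l\tanh\tfrac\xi2\bigr)\le G'\xi.$$
Consequently,
$$e^{2\eta G'\xi/3}\le\rho(\xi)\le e^{(\eta G'+1)\xi}\qquad(0\le\xi\le2r).\tag{14}$$
Likewise, (11) with $\xi=r$ gives $\mu_M\le G'e^{-2\eta G'r/3}$, which tends to zero as $G'\to\infty$.

For large $G'$, apply Lemma 13 to the Taylor polynomial of $\Theta$. We obtain $\tilde f\in\mathcal K$ with $\Theta-\tilde f=O(\zeta^M)$ and $\|\tilde f\|_2\le2\mu_M$. The quotient $\chi=\tilde f/\Theta$ is holomorphic outside the disc, vanishes at infinity, and has the same norm. For large $G'$, the Cauchy–Schwarz and Hilbert inequalities therefore give
$$|\chi(-e^\xi)|\le\tfrac12\quad(\xi\ge r/2),\qquad\int_0^\infty\chi(-e^\xi)^2d\xi\le1.\tag{15}$$

Define
$$F(\zeta)=\zeta^{1-M}\phi(\zeta)\bigl(\Theta(\zeta)-\tilde f(\zeta)\bigr).$$
Then $F(0)=0$, $\|F\|_2\le2$, and the poles of $F$ are among the $1/a_l$. Since $M-m\ge\eta G'-1$, we also have $F=O(\zeta^{-m-1})$ at infinity for large $G'$. Using the principal branch and summing over the distinct poles, put
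$$X(\sigma)=-\sum\operatorname*{Res}_{\zeta=1/a_l}F(\zeta)\zeta^{-\sigma-1}.$$
The function $s\mapsto X((s-\theta)/\Lambda)$ belongs to $E_\delta$. For integers $1-m\le\sigma\le0$, the rational function $F\zeta^{-\sigma-1}$ is regular at zero and $O(\zeta^{-2})$ at infinity, so $X(\sigma)=0$. The relation thus gives
$$\sum_{s\ge1}b_sX(\sigma_s)=0.\tag{16}$$

*Step 3: the contradiction.* For $\sigma>0$, integration along the boundary of $\{|\zeta|>1\}\setminus(-\infty,-1]$ gives
$$X(\sigma)=\frac1{2\pi}\int_{-\pi}^{\pi}F(e^{\mathrm i\varphi})e^{-\mathrm i\sigma\varphi}d\varphi-\frac{\sin\pi\sigma}{\pi}\int_0^\infty F(-e^\xi)e^{-\sigma\xi}d\xi.$$
Substitute $\varphi=\Lambda\varphi'$ in the first term and use Parseval's identity. Since $\Lambda\ge1$, the values of this term at the points $\sigma_s$ have $\ell^2$ norm at most $\sqrt\Lambda\|F\|_2$. By (16),
$$\Bigl|\int_0^\infty e^\xi\rho(\xi)\bigl(1-\chi(-e^\xi)\bigr)\phi(-e^\xi)\beta(\xi)\,d\xi\Bigr|\le2\pi\sqrt\Lambda.\tag{17}$$

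The integrand does not change sign on $[r/2,\infty)$. By (13)–(15), its integral there has modulus at least $\frac12c_0e^{2\eta G'r/3}$. On $[0,r/2]$, the factor $e^\xi\phi(-e^\xi)$ is bounded, while $\beta$ and $1-\chi(-e^\xi)$ are bounded in $L^2$. By (14), this interval contributes $O(e^{\eta G'r/2})$. Since $2/3>1/2$, inequality (17) fails for large $G'$. ∎

We can now complete both proofs.

*Proof of Theorem 4.* For the upper bound, let $m$ be the integer part of the right-hand side. Each nontrivial pair $(A_i+\alpha I,c_i)$ with $\alpha>0$ is basic. Since $\eta^{-1}\log(16/\eta)>2$, it satisfies the hypothesis of Lemma 10 for small $\alpha$. The shift multiplies solutions by $e^{\alpha t}$, so the same form $V$ shows that $(A_i,c_i)$ is $m$-contractive. The eigenvalues $\int_0^Te^{\lambda t}dt$ of $\Gamma|_{\mathcal U}$ are nonzero. Proposition 8 gives $m^*\le m$.

For the lower bound, let $0<\eta\le1/4$ and choose
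$$\delta=T\max\{1,\lfloor\eta H/T\rfloor\},\qquad N=\lfloor H/\delta\rfloor,\qquad P=\lceil1/\eta\rceil.$$
Considering $\delta=T$ and $\delta>T$ separately, we find
$$2\le N\le2/\eta,\qquad N\delta\ge(1-\eta)H,\qquad (N-1)\delta\ge H/2\ge pT.$$
Thus (8) holds and $\Lambda\delta\ge(1-2\eta)H$. Concavity of $\tanh$ gives $G'\ge(1-2\eta)\underline G$. Only finitely many values of $N$ occur. Hence Lemma 14 applies whenever $m\le(1-4\eta)\underline G$ and $\underline G$ exceeds a constant depending only on $\eta$.

Let $b$ be a relation supported in $Z\cup\{1,2,\dots\}$, where $Z$ is a window, and fix $q\in\{1,\dots,J\}$. By Lemma 7, we can move each $z_j$ to the nonintegral point $\theta-j\Lambda\in(z_j,1)$. This preserves $b_q$ and does not increase $|b_s|$ for $s>q$. So $b$ itself satisfies (12). Summing over $q$ yields
$$\sum_{s=1}^Jb_s^2\le\tfrac14\sum_{s>J}b_s^2.\tag{18}$$

Fix $f\in\mathbb R^J$ and an integer $J'>J$, and consider the relations supported in $Z\cup\{1,\dots,J'\}$. By (18), the functional
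$$(b_s)_{s>J}\mapsto-\sum_{s=1}^Jf_sb_s$$
is well defined and has norm at most $|f|/2$. Represent it by a vector $f'$ with $|f'|\le|f|/2$. The vector $(0_Z,f,f')$ annihilates all these relations, so it is the restriction of an element of $E_\delta$.

As $J'\to\infty$, these elements stay bounded in the finite-dimensional space $E_\delta$. Any limit point satisfies (9), and Proposition 12 gives $m_{\rm lin}>m$. Replacing $\eta$ by $\eta/4$ and absorbing small values of $\underline G$ into $C_\eta$ completes the proof. ∎

*Proof of Theorem 5.* For the upper bound, take $m=\lfloor85\overline G\rfloor$. Since $\tanh a\ge0.99a$ on $[0,1/8]$, we have $m+1>42H\operatorname{tr}A_i$ for every $i$. Apply Lemma 11 after a small shift, and then Proposition 8 as above. Here $\Gamma|_{\mathcal U}$ is invertible because $T|\lambda|<1/4$.

For the lower bound, suppose that $\underline G\ge7m+10$. Take
$$N=2,\qquad P=1,\qquad\delta=p\lfloor(\bar d+1)/2\rfloor T\ge H/3,$$
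which satisfy (8). Put $a_l=e^{-\lambda_l\delta}$ and $M=2m+2$. Then $\sum_l\gamma_l\ge\underline G/3$, and (11) with $e^\xi=2$ gives
$$\mu_M\le4^{m+1}e^{-2\underline G/9}\le4e^{-20/9}<1/\sqrt5.$$
The map $D\mapsto\sum_{j\ge0}D(j+1-2m)\zeta^j$ sends $E_\delta$ injectively into the real elements of $\mathcal K$, and it is onto by dimension. Every window lies in $\{1-2m,\dots,0\}$. Lemma 13, applied to $f_1\zeta^{2m}+f_2\zeta^{2m+1}$, therefore gives (9). By Proposition 12, $m_{\rm lin}>m$. ∎

### 3.3 Concentrated Samplers

To measure the cost of round-robin scheduling, suppose instead that all $p$ outputs travel in one packet. A round is then a single reception interval, and memory $m$ means dependence on the last $m$ dropout counts.

**Corollary 15.** For concentrated samplers, Theorems 4 and 5 hold with $H$ replaced by $(\bar d+1)T$.

*Proof.* In Proposition 8, apply all the sensor gains at each reception. The map $I-\sum_iK^{(i)}c_i$ preserves the same subspaces and gives the diagonal blocks (5). The lower bounds involve only one nonzero output, so their proofs apply with $p=1$. ∎

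Consider a locally sensed plant with real unstable eigenvalues, and let $G_{\rm c}$ be the value of $G$ for concentrated samplers. As $G_{\rm c}\to\infty$, the two protocols need asymptotically $pG$ and $G_{\rm c}$ past dropout counts. Since $G_{\rm c}\le G\le pG_{\rm c}$, round-robin scheduling lengthens the required record by a factor between $p$ and $p^2$. Fast modes give the first extreme, and slow modes the second.

## 4. Numerical Examples

In this section, we evaluate the results on two examples. All values come from closed-form expressions.

First, let $p=\bar d=1$, and let $(A,C)$ be observable of order two with a double eigenvalue satisfying $e^{\lambda T}=5$. With $a_1=a_2=1/5$, we obtain
$$\mu_2=0.04+0.384<1/\sqrt5.$$
By Lemma 13 and Proposition 12, no linear observer with memory zero is successful. No refinement of the LMIs for the counter-dependent observer can therefore handle this plant. On the other hand, a nonzero output has at most one zero, so the pair is $1$-contractive. Hence $m_{\rm lin}=m^*=1$.

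Second, let $p=4$, $T=0.02$, and $\bar d=4$, so that $H=0.4$. Each sensor measures its own observable subsystem of order $n_0$, all of whose eigenvalues equal $\lambda>0$. Reconstruction from $n_0$ samples uses $n_0-1$ rounds of memory. Theorem 4 and Corollary 15 give the following limits as $n_0\to\infty$.

| $\lambda$ | $m^*/n_0$, round robin | $m^*/n_0$, concentrated | Ratio of past counts needed |
|---|---|---|---|
| 0.5 | 0.100 | 0.025 | 15.95 |
| 2 | 0.380 | 0.100 | 15.25 |
| 10 | 0.964 | 0.462 | 8.34 |

For $\lambda=0.5$, a tenth of the memory used by exact reconstruction is asymptotically enough. For $\lambda=10$, no linear observer can asymptotically save more than four percent of it.

## 5. Conclusion

We have determined the asymptotic gain memory needed for state observation over a lossy round-robin network when the unstable modes are real and locally sensed. It is the largest value of $\sum\tanh(\lambda H/2)$ over the sensors, and linear observers of higher order do not improve the leading term.

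The sharp constant for complex eigenvalues remains open, as does the exact memory when sensors share unstable modes. The constant $C_\eta$ comes from a compactness argument and is not explicit. We have also not bounded the noise amplification of the resulting observers.

## References

Borwein, P., and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Ferrante, F., Gouaisbaut, F., Sanfelice, R.G., and Tarbouriech, S. (2016). State estimation of linear systems in the presence of sporadic measurements. *Automatica*, 73, 101–109.

Jungers, R.M., Kundu, A., and Heemels, W.P.M.H. (2018). Observability and controllability analysis of linear systems subject to data losses. *IEEE Transactions on Automatic Control*, 63(10), 3361–3376.

Lee, J.W., and Dullerud, G.E. (2006). Uniform stabilization of discrete-time switched and Markovian jump linear systems. *Automatica*, 42(2), 205–218.

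Nair, G.N., and Evans, R.J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43(2), 413–436.

Nikolski, N.K. (2002). *Operators, Functions, and Systems: An Easy Reading*. American Mathematical Society.

Rockafellar, R.T. (1969). The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 104–127. University of North Carolina Press.

Sferlazza, A., Tarbouriech, S., and Zaccarian, L. (2021). State observer with Round-Robin aperiodic sampled measurements with jitter. *Automatica*, 129, 109573.

Smith, S.C., and Seiler, P. (2003). Estimation with lossy measurements: jump estimators for jump systems. *IEEE Transactions on Automatic Control*, 48(12), 2163–2171.

Szehr, O., and Zarouf, R. (2020). $l_p$-norms of Fourier coefficients of powers of a Blaschke factor. *Journal d'Analyse Mathématique*, 140, 1–30.

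Tadenuma, T., Ogura, M., and Sugimoto, K. (2018). Sampled-data state observation over lossy networks under round-robin scheduling. arXiv:1810.00318.

Wang, L.Y., Li, C., Yin, G., Guo, L., and Xu, C.Z. (2011). State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations. *IEEE Transactions on Automatic Control*, 56(11), 2639–2654.
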